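# Uniqueness of the $\ell_1^2-\eta\ell_2^2$ regularized solution in deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the non-convex $\ell_1^2-\eta\ell_2^2$ regularization of an ill-posed deblurring problem has only one solution when the noise is small. For a sparse exact solution we determine, up to constants, the noise level at which uniqueness is lost. Below this level there is a single stationary point, and the half variation algorithm finds the global minimizer from every initial value. Above it there can be exponentially many global minimizers. For summable exact solutions we prove that uniqueness is equivalent to an uncertainty inequality for the blur, and we characterize this inequality in dimensions one to three. For a symmetric ill-posed blur it always fails in dimensions one and two, where even exact data can have several minimizers at arbitrarily small regularization parameters. In dimension three it holds if and only if the transfer function vanishes to first order on a surface with nowhere vanishing Gaussian curvature. All results hold for every $0<\eta\le1$.

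## 1 Introduction

Consider the deblurring problem
$$Ax=y,\qquad Ax=a*x,\tag{1.1}$$
in the real space $\ell_2=\ell_2(\mathbb Z^d)$. The point-spread function $a$ is non-negative, finitely supported and has sum one. Its transfer function is $\hat a(\theta)=\sum_ja_je^{-ij\cdot\theta}$. The operator $A$ is injective and has norm one on every $\ell_p$. We assume throughout that (1.1) is ill-posed, which means that $\hat a$ has a zero.

Let $y=Ax^\dagger$ and $\|y^\delta-y\|_2\le\delta$. Li and Ding [8] proposed to approximate $x^\dagger$ by a minimizer of
$$\mathcal J(x)=\tfrac12\|Ax-y^\delta\|_2^2+\alpha\mathcal R_\eta(x),\qquad \mathcal R_\eta(x)=\|x\|_1^2-\eta\|x\|_2^2.\tag{1.2}$$
We fix $0<\eta\le1$ and write $\beta=\eta\alpha$.

The stability theorem of [8] gives convergence of the whole sequence only under the hypothesis that the minimizer is unique. For the half variation (HV) algorithm of [8], limit points are only shown to be stationary. Both gaps close if $\mathcal J$ has a single stationary point. For $\eta=0$ this follows from strict convexity, but for $\eta>0$ the operator $A^*A-2\beta I$ is indefinite however small $\alpha$ is. We therefore ask:

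*Is the regularized solution unique in the regularization regime $\alpha\to0$, $\delta^2/\alpha\to0$? If not, how much noise does it take to destroy uniqueness?*

### 1.1 Some uniqueness results for non-convex regularization

For the penalty $\mathcal R_\eta$, well-posedness and convergence rates were studied in [8] and, for nonlinear operators, in [9]. Yu and Huang [16] gave sufficient null space and restricted isometry conditions for the constrained problem in finite dimensions. These results do not decide whether (1.2) has a unique minimizer. Obmann and Haltmeier [12] studied convergence of critical points of general non-convex Tikhonov functionals as $\delta\to0$, which allows many critical points at each noise level.

For other penalties there are three main approaches. Selesnick [13] limits the concavity of the penalty so that the whole functional stays convex. Nikolova [11] proves uniqueness for generic data in $\ell_0$ regularization. Zhang and Zhang [17], Loh and Wainwright [10], and Carlsson, Gerosa and Olsson [4] use restricted eigenvalue or restricted convexity conditions to exclude a second stationary point, or a second sparse one.

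The third approach is closest to ours, and Section 3 uses its basic mechanism. It provides sufficient conditions in finite dimensions. We obtain conditions that are both necessary and sufficient, for all stationary points of an infinite-dimensional ill-posed problem.

### 1.2 Contribution and organization

The answer depends on the *critical support size*
$$s(\beta)=\min\big\{\|h\|_0:\ h\ne0,\ \|Ah\|_2^2\le2\beta\|h\|_2^2\big\},\tag{1.3}$$
where $\|h\|_0$ counts the non-zero entries of $h$. A vector is called sparse if this count is finite. There are three main results.

- **The radius of uniqueness** (Theorems 4.3 and 4.4). For sparse $x^\dagger\ne0$, the distance from $y$ to the data with several global minimizers is of exact order $\min\{1,\alpha\sqrt{s(\beta)}\}$. The same holds for stationary points. Noise of size $C\alpha\sqrt{Ns(\beta)}$ can produce $2^N$ global minimizers.

- **A dichotomy** (Theorem 4.5). The stationary point is eventually unique in the regularization regime, for every non-zero $x^\dagger\in\ell_1$, if and only if there is a constant $C$ with
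$$\|h\|_2^2\le C\,\|h\|_0\,\|Ah\|_2^2\quad\text{for all sparse }h.\tag{U}$$
If (U) fails, uniqueness fails even for some exact data.

- **A geometric criterion** (Theorem 5.4). For $d\le3$ we characterize (U) through the zeros of $\hat a$. If $a_j=a_{-j}$, then (U) fails for $d\le2$. For $d=3$ it holds exactly when $\nabla\hat a\neq0$ on $\{\hat a=0\}$ and this surface has nowhere vanishing Gaussian curvature.

Section 2 collects preliminary estimates. Section 3 proves uniqueness, and Section 4 constructs the matching counterexamples. Section 5 estimates $s(\beta)$, and Section 6 gives examples.

## 2 Preliminaries

We set $\mathcal J=+\infty$ outside $\ell_1$. The symbols $\lesssim$ and $\asymp$ refer to small $\alpha$, with constants that may depend on $a$, $\eta$ and $x^\dagger$. Let $\operatorname{Sgn}(x)$ be the set of $\xi$ with $\|\xi\|_\infty\le1$ and $\xi_j=\operatorname{sign}x_j$ whenever $x_j\ne0$.

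**Definition 2.1.** A vector $x\in\ell_1$ is a *stationary point* of $\mathcal J$ if
$$A^*(y^\delta-Ax)+2\beta x=\lambda\xi\quad\text{for some }\xi\in\operatorname{Sgn}(x),\tag{2.1}$$
with $\lambda=2\alpha\|x\|_1$.

One-sided differentiation in the coordinate directions shows that every local minimizer is stationary.

**Lemma 2.2 (Spreading).** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that*
$$\|h\|_2\le C_\varepsilon\|Ah\|_2+\varepsilon\|h\|_1\qquad(h\in\ell_1).\tag{2.2}$$

**Proof.** Let $m(\tau)$ be the normalized measure of $\{|\hat a|<\tau\}$ in the torus. Plancherel's theorem and $|\hat h|\le\|h\|_1$ give
$$\|h\|_2^2\le\tau^{-2}\|Ah\|_2^2+m(\tau)\|h\|_1^2.$$
A non-zero trigonometric polynomial vanishes only on a null set, so $m(\tau)\to0$ as $\tau\to0$. ∎

**Remark 2.3.** We use three consequences of (2.2).

(a) For each $n$ there is $K$ such that $\|h\|_2\le K\|Ah\|_2$ whenever $\|h\|_0\le n$ (compare [7]). Hence $s(\beta)\to\infty$ as $\beta\to0$. Each $s(\beta)$ is finite, because $A$ is not bounded below and sparse vectors are dense.

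(b) If $\|Ah\|_2^2\le2\beta\|h\|_2^2$, then $\|h\|_2\le\omega(\alpha)\|h\|_1$, where $\omega(\alpha)=\inf_\varepsilon(\varepsilon+C_\varepsilon\sqrt{2\alpha})$ tends to zero with $\alpha$.

(c) If $h^k$ is bounded in $\ell_1$ and $\|Ah^k\|_2\to0$, then $\|h^k\|_2\to0$.

**Lemma 2.4 (Existence).** *The sublevel sets of $\mathcal J$ are bounded in $\ell_1$, and both terms of $\mathcal J$ are weakly sequentially lower semi-continuous on $\ell_2$. In particular, $\mathcal J+c\|\cdot\|_1$ has a minimizer for every $c\ge0$.*

**Proof.** Both terms are non-negative, and (2.2) gives $\mathcal R_\eta(x)\ge\frac12\|x\|_1^2-2C_{1/2}^2\|Ax\|_2^2$. This proves boundedness. For semi-continuity, apply Fatou's lemma to $\mathcal R_\eta(x)=\sum_{j\ne l}|x_j||x_l|+(1-\eta)\sum_jx_j^2$. ∎

**Lemma 2.5 (Comparison).** *Let $x,\bar x$ be stationary points for the same data, with sign vectors $\xi,\bar\xi$ in (2.1). Put $h=x-\bar x$, $t=\|x\|_1$ and $\bar t=\|\bar x\|_1$. Then*
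$$\|Ah\|_2^2+2\alpha(t-\bar t)^2+2\alpha\bar t\,\big(t-\langle\bar\xi,x\rangle\big)\le2\beta\|h\|_2^2,\tag{2.3}$$
*and all three terms on the left are non-negative.*

**Proof.** Subtracting the two equations gives
$$2\alpha(t\xi-\bar t\bar\xi)=2\beta h-A^*Ah.\tag{2.4}$$
Pair this with $h$ and use $\langle\xi,x\rangle=t$, $\langle\bar\xi,\bar x\rangle=\bar t$ and $\langle\xi,\bar x\rangle\le\bar t$. ∎

## 3 Uniqueness of regularized solution

By (2.3), two distinct stationary points differ in at least $s(\beta)$ entries. It therefore suffices to bound their supports. We split off a finite index set as in [3, 5], and then count active entries as in [2].

**Lemma 3.1 (Support estimate).** *Let $x^\dagger\in\ell_1$, let $I\subset\mathbb Z^d$ be finite, and put $\sigma_I=\sum_{j\notin I}|x_j^\dagger|$. There is a constant $D_I$, depending only on $a$ and $|I|$, with the following property. If $x\in\ell_1$ satisfies (2.1) with some $\lambda>0$ such that $\lambda\ge2\alpha\|x\|_1$, then*
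$$\lambda\|x-x^\dagger\|_1\le(\delta+D_I\lambda)^2+4\lambda\sigma_I,\tag{3.1}$$
$$\|x\|_0\le1+48D_I^2+12\frac{\delta^2}{\lambda^2}+48\frac{\sigma_I}{\lambda}.\tag{3.2}$$

**Proof.** By Lemma 2.2 we can choose $D_I$ so that
$$(2\sqrt{|I|}+1)\|h\|_2\le\tfrac12\|h\|_1+D_I\|Ah\|_2\qquad(h\in\ell_1).$$
Put $h=x-x^\dagger$ and $r=y^\delta-Ax$. The triangle inequality, applied on and off $I$, gives
$$\|x\|_1-\|x^\dagger\|_1\ge\|h\|_1-2\sqrt{|I|}\,\|h\|_2-2\sigma_I.$$
Pair (2.1) with $h$. Since $2\beta\|x\|_2\le\lambda$,
$$\langle r,Ah\rangle\ge\lambda\big(\|x\|_1-\|x^\dagger\|_1-\|h\|_2\big)\ge\lambda\big(\tfrac12\|h\|_1-D_I\|Ah\|_2-2\sigma_I\big).$$
From $Ah=(y^\delta-y)-r$ we get $\langle r,Ah\rangle\le\frac12(\delta^2-\|r\|_2^2)$ and $\|Ah\|_2\le\delta+\|r\|_2$. Hence
$$(\|r\|_2-D_I\lambda)^2+\lambda\|h\|_1\le(\delta+D_I\lambda)^2+4\lambda\sigma_I.$$
This proves (3.1), and also $\|r\|_2/\lambda\le2D_I+\delta/\lambda+2\sqrt{\sigma_I/\lambda}$.

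At most one index satisfies $|x_j|>\|x\|_1/2$. At every other index in the support of $x$, (2.1) gives $|(A^*r)_j|\ge\lambda/2$. Thus $\|x\|_0\le1+4\|r\|_2^2/\lambda^2$, and (3.2) follows. ∎

**Theorem 3.2 (Uniqueness).** *Let $0\ne x^\dagger\in\ell_1$ and $b=\|A^*y\|_\infty>0$. Suppose that $\alpha\le\frac12$, that $\delta\le b/2$, and that some finite set $I$ satisfies*
$$2+96D_I^2+\frac{96\,\delta^2}{b^2\alpha^2}+\frac{192\,\sigma_I}{b\alpha}<s(\beta).\tag{3.3}$$
*Then $\mathcal J$ has exactly one stationary point, namely its global minimizer.*

**Proof.** Let $x$ be stationary. Every entry of $\lambda\xi-2\beta x$ has modulus at most $\lambda$, so
$$b/2\le\|A^*y^\delta\|_\infty\le\|x\|_1+\lambda\le2\|x\|_1.$$
Hence $\lambda\ge\alpha b/2$, and (3.2) and (3.3) give $\|x\|_0<s(\beta)/2$. The difference of two stationary points thus has fewer than $s(\beta)$ non-zero entries, so it vanishes by (2.3) and (1.3). Existence follows from Lemma 2.4. ∎

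The HV iteration is the proximal gradient method [1]
$$x^{k+1}=\operatorname{prox}_{\frac\alpha L\|\cdot\|_1^2}\Big(x^k+\frac{2\beta}Lx^k-\frac1LA^*(Ax^k-y^\delta)\Big).\tag{3.4}$$
The experiments in [8] use $L=1$.

**Proposition 3.3 (Global convergence).** *If $\mathcal J$ has only one stationary point and $L>\frac12$, then (3.4) converges in $\ell_1$ to the global minimizer for every $x^0\in\ell_2$.*

**Proof.** The smooth part of $\mathcal J$ has Hessian at most $I$, so for $k\ge1$ the proximal inequality gives
$$\mathcal J(x^{k+1})\le\mathcal J(x^k)-(L-\tfrac12)\|x^{k+1}-x^k\|_2^2.$$
Thus $t_k=\|x^k\|_1$ is bounded for $k\geq1$. Moreover, $x^k$ satisfies (2.1) with $\lambda=2\alpha t_k$ and some $\xi^k\in\operatorname{Sgn}(x^k)$, up to an error that tends to zero in $\ell_2$.

From any subsequence, extract one along which $x^k\rightharpoonup x$, $t_k\to t$ and $\xi^k\to\xi$ pointwise. Then $(x,\xi)$ solves (2.1) with $\lambda=2\alpha t$. In particular $t\xi\in\ell_2$.

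Put $h^k=x^k-x$ and $\tau=t-\|x\|_1\in[0,t]$. Dominated convergence gives $\|h^k\|_1\to\tau$ and $\langle\xi^k,h^k\rangle\to\tau$, while $\langle t\xi,h^k\rangle\to0$. Subtracting the two equations and pairing with $h^k$, we obtain
$$\|Ah^k\|_2^2+2\alpha t\tau=2\beta\|h^k\|_2^2+o(1)\le2\alpha\tau^2+o(1).$$
Hence $Ah^k\to0$, and $\|h^k\|_2\to0$ by Remark 2.3(c). The equality now gives $t\tau=0$, so $\tau=0$. Therefore $x$ is the stationary point, and the subsequence converges to it in $\ell_1$. ∎

## 4 Non-uniqueness via bistable blocks

We now show that Theorem 3.2 is sharp. The idea is to add a distant plateau of height $\lambda$ to the exact solution. Inside the plateau this cancels the threshold in (2.1), so that only the quadratic terms of $\mathcal J$ remain. If the plateau supports a vector as in (1.3), a small further perturbation produces two minimizers. The main task is to prove that they are global minimizers of the full functional.

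### 4.1 Bistable blocks

Write $A^*Ax=\kappa*x$. The kernel $\kappa$ is non-negative, symmetric and has sum one. Put
$$E=\operatorname{supp}\kappa,\qquad\gamma=\min_{j\in E}\kappa_j,\qquad c_0=\gamma^{3/2}/16.$$
Then $0\in E$, $|E|\ge3$ and $\gamma\le\frac13$. Moreover,
$$\|Ap\|_2^2\ge\gamma\|p\|_2^2\ \text{ if }p\ge0,\qquad\langle Ah,Ah'\rangle=0\ \text{ if }(\operatorname{supp}h+E)\cap\operatorname{supp}h'=\emptyset.\tag{4.1}$$

A *block* is a finite set $B$ whose interior $S=\{j:j+E\subset B\}$ is non-empty. The function $\psi=A^*A\mathbf 1_B$ is supported in $B+E$ and satisfies
$$\psi=1\ \text{ on }S,\qquad0\le\psi\le1-\gamma\ \text{ off }S.\tag{4.2}$$
Let $G$ be the principal submatrix of $A^*A$ indexed by $S$, and let $\mu_B>0$ be its smallest eigenvalue. Every sparse $h\ne0$ gives a block $B=\operatorname{supp}h+E$ with
$$|B|\le|E|\,\|h\|_0,\qquad\mu_B\le\|Ah\|_2^2/\|h\|_2^2.\tag{4.3}$$

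We identify $\mathbb R^S$ with the vectors supported in $S$. For $z\in\mathbb R^S$ define
$$\Phi_z(p)=\tfrac12\|A(p-z)\|_2^2-\beta\|p\|_2^2,\qquad p\in\mathbb R^S_+.$$

**Lemma 4.1 (Bistability).** *Let $\mu_B\le2\beta<\gamma$.*

*(a) For some $z\in\mathbb R^S$, the function $\Phi_z$ has two minimizers $u\ne v$ on $\mathbb R_+^S$.*

*(b) If $\mu_B=2\beta$, we can also arrange that $u,v$ have disjoint supports, that $\|z\|_2\le\|u\|_2$, and that $\|A(p-z)\|_2\le\sqrt{2\beta}\,\|p\|_2$ for $p=u,v$.*

*These properties persist when $(z,u,v)$ is multiplied by a positive number.*

**Proof.** (a) We adapt the classical argument that Chebyshev sets in $\mathbb R^n$ are convex. By (4.1), $\Phi_0$ grows quadratically on $\mathbb R^S_+$, so
$$\phi(l)=\max_{p\ge0}\{\langle l,p\rangle-\Phi_0(p)\}$$
is finite and convex on $\mathbb R^S$. Testing with $p=\mathbf 1_S+l/\|l\|_2$ shows that $\phi(l)-\langle l,\mathbf 1_S\rangle\ge\|l\|_2-C$. The left side therefore attains its minimum at some $l^*$.

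Put $z=G^{-1}l^*$. The minimizers of $\Phi_z$ are exactly the maximizers in $\phi(l^*)$. If there were only one, then by Danskin's theorem $\phi$ would be differentiable at $l^*$, and this minimizer would be $\nabla\phi(l^*)=\mathbf 1_S$. A quadratic with a unique minimizer at an interior point has positive definite Hessian. But $G-2\beta I$ is not positive definite.

(b) Let $u$ and $v$ be the positive and negative parts of an eigenvector of $G$ for the eigenvalue $2\beta$. Put
$$z=(I-2\beta G^{-1})u=(I-2\beta G^{-1})v.$$
Then $\Phi_z$ is convex, and its gradient vanishes at $u$ and $v$. The bounds follow from $0\preceq2\beta G^{-1}\preceq I$ and from $\|A(p-z)\|_2^2=4\beta^2\langle G^{-1}p,p\rangle$ for $p=u,v$.

The last assertion follows from homogeneity. ∎

**Proposition 4.2 (Embedding of blocks).** *Let $x^\circ\ne0$ be sparse and $M=\|x^\circ\|_1$. There is $\alpha_0\in(0,\gamma/2)$, depending only on $a$ and $x^\circ$, such that the following holds for $\alpha\le\alpha_0$.*

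*Let $B$ be a block, let $N\ge1$, and let $u\ne v$ be minimizers of $\Phi_z$ with*
$$\begin{gathered}N(\|u\|_1+\|v\|_1)\le M,\qquad N(\|u\|_2^2+\|v\|_2^2)\le c_0^2M^2\alpha,\\ \|A(u-z)\|_2\le2c_0M\alpha,\qquad \|A(v-z)\|_2\le2c_0M\alpha.\end{gathered}\tag{4.4}$$
*Then there are $\lambda\in[\alpha M,6\alpha M]$, a sparse vector $w$, a finite set $\Omega$ and lattice translations $T_1,\dots,T_{2N}$ with the following properties.*

*(i) The sets $T_mB$ are disjoint from each other, from $\operatorname{supp}x^\circ$, and from any finite set prescribed in advance.*

*(ii) Let $f=x^\circ+\sum_mT_m(\lambda\mathbf 1_B+z)$, and let $f'\in\ell_1$ vanish on $\Omega$ and satisfy $\|f'\|_\infty\le\alpha M/2$. For the data $A(f+f')$, every vector*
$$\bar x=w+\sum_{m=1}^{2N}T_mu_m\tag{4.5}$$
*in which $N$ of the $u_m$ equal $u$ and the other $N$ equal $v$ is a global minimizer of $\mathcal J$. All global minimizers are supported in $\Omega$.*

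**Proof.** We decrease $\alpha_0$ several times, always independently of $B,N,z,u,v$.

*Step 1: the choice of $w$ and $\lambda$.* Put $\nu=N(\|u\|_1+\|v\|_1)\in(0,M]$, and let $w$ minimize
$$\tfrac12\|A(x-x^\circ)\|_2^2+\alpha\mathcal R_\eta(x)+2\alpha\nu\|x\|_1.$$
With $\bar t=\|w\|_1+\nu$ and $\lambda=2\alpha\bar t$, the optimality condition is
$$A^*A(x^\circ-w)+2\beta w=\lambda\xi^\circ,\qquad\xi^\circ\in\operatorname{Sgn}(w).\tag{4.6}$$
Apply Lemma 3.1 with exact solution $x^\circ$, with $\delta=0$ and with $I=\operatorname{supp}x^\circ$. It gives $\|w\|_0\le1+48D_I^2$ and, for small $\alpha_0$,
$$\|w-x^\circ\|_1\le2\alpha D_I^2\,\bar t\le\bar t/3.$$
Hence $\frac34M\le\bar t\le3M$, so $\lambda$ lies in the stated range.

The set $F=(\operatorname{supp}x^\circ\cup\operatorname{supp}w)+E$ contains the support of $\xi^\circ$, and its size is bounded in terms of $a$ and $x^\circ$. By Remark 2.3(a), there is $K=K(a,x^\circ)$ with
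$$\|h\|_2\le K\|Ah\|_2\qquad(h\in\mathbb R^F).\tag{4.7}$$
Choose the translations so that the sets $T_m(B+E)$ are disjoint from each other, from $F$ and from the prescribed set. Put
$$U=\bigcup_mT_mS,\qquad\Omega=\Big(F\cup\bigcup_mT_m(B+E)\Big)+E.$$

*Step 2: $\bar x$ is stationary.* Every vector (4.5) has $\|\bar x\|_1=\bar t$. Define $\bar\xi$ by $\lambda\bar\xi=A^*A(f+f'-\bar x)+2\beta\bar x$. Then
$$\bar\xi=\xi^\circ+\sum_mT_m(\psi+\zeta_m/\lambda)+A^*Af'/\lambda,\qquad\zeta_m=A^*A(z-u_m)+2\beta u_m,$$
and the summands have disjoint supports.

Since $u_m$ minimizes $\Phi_z$, we have $\zeta_m\le0$ on $S$, with equality on $\operatorname{supp}u_m$. By (4.4), $\|\zeta_m\|_\infty\le4c_0M\alpha\le\gamma\lambda/4$. Also $\|A^*Af'\|_\infty\le\lambda/2$. Together with (4.2), this shows that $\bar\xi\in\operatorname{Sgn}(\bar x)$ and
$$\bar\xi\ge1-\gamma/4\ \text{ on }U,\qquad|\bar\xi|\le1-3\gamma/4\ \text{ off }F\cup U.\tag{4.8}$$

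*Step 3: every stationary point $x$ vanishes off $F\cup U$ and is non-negative on $U$.* We use the notation of Lemma 2.5. That lemma gives $\|Ah\|_2\le\sqrt{2\beta}\,\|h\|_2$ and $|t-\bar t|\le\|h\|_2$. By Remark 2.3(b), $\|h\|_2\le\omega(2\bar t+\|h\|_2)$ with $\omega=\omega(\alpha)$. Thus $\|h\|_2\le4\omega\bar t$ once $\omega\le\frac12$.

Write $x=x_F+p+g$, where $x_F=x\mathbf 1_F$ and $p=\max\{x,0\}\mathbf 1_U$. We must show that $g=0$. By (4.8), $t-\langle\bar\xi,x\rangle\ge\frac\gamma2\|g\|_1$, so (2.3) yields
$$\|g\|_2\le\|g\|_1\le\frac{2\|h\|_2^2}{\gamma\bar t}\le\frac{8\omega}\gamma\|h\|_2.$$
Put $\bar u=\sum_mT_mu_m$ and $\varepsilon=\sqrt{2\alpha}+8\omega/\gamma$. Then $h=(x_F-w)+(p-\bar u)+g$. The vectors $A(x_F-w)$ and $A(p-\bar u)$ are orthogonal by (4.1), so each has norm at most $\|A(h-g)\|_2\le\varepsilon\|h\|_2$. By (4.7) and (4.1),
$$\|x_F-w\|_2\le K\varepsilon\|h\|_2,\qquad\|p\|_2\le\gamma^{-1/2}\big(\varepsilon\|h\|_2+\|\bar u\|_2\big).$$
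Consequently,
$$\|h\|_2\le(K+\gamma^{-1/2}+1)\,\varepsilon\|h\|_2+2\gamma^{-1/2}\|\bar u\|_2.$$
For small $\alpha_0$ the first coefficient is at most $\frac12$. Then (4.4) gives $\|h\|_2\le4\gamma^{-1/2}\|\bar u\|_2\le\gamma M\sqrt\alpha/4$.

By (2.4), $\lambda(\xi-\bar\xi)=2\beta h-A^*Ah-2\alpha(t-\bar t)\xi$. Hence
$$\lambda\|\xi-\bar\xi\|_\infty\le(4\alpha+\sqrt{2\alpha})\|h\|_2\le2\sqrt\alpha\,\|h\|_2\le\gamma\lambda/2.$$
Now (4.8) shows that $|\xi|<1$ off $F\cup U$ and $\xi>0$ on $U$. Therefore $g=0$.

*Step 4: $\bar x$ is a global minimizer.* Since $\alpha t^2\ge\lambda t-\alpha\bar t^{\,2}$ for all $t$,
$$\mathcal J(x)\ge\Lambda(x):=\tfrac12\|A(x-f-f')\|_2^2-\beta\|x\|_2^2+\lambda\|x\|_1-\alpha\bar t^{\,2},$$
with equality at $\bar x$. Let $x$ be a global minimizer. By Step 3, $x=x_F+\sum_mT_mp_m$ with $p_m\in\mathbb R_+^S$. For vectors of this form, (4.1) and the identity $\langle\psi,p_m\rangle=\|p_m\|_1$ give
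$$\Lambda(x)=\Big[\tfrac12\|A(x_F-x^\circ)\|_2^2-\beta\|x_F\|_2^2+\lambda\|x_F\|_1\Big]+\sum_m\Phi_z(p_m)+\text{const}.$$
When $2\alpha K^2\le1$, the bracket is convex on $\mathbb R^F$ by (4.7), and $w$ minimizes it by (4.6). Each $u_m$ minimizes $\Phi_z$. Hence $\mathcal J(x)\ge\Lambda(x)\ge\Lambda(\bar x)=\mathcal J(\bar x)$. ∎

### 4.2 The radius of uniqueness for sparse solutions

**Theorem 4.3 (Many minimizers).** *Let $x^\dagger\ne0$ be sparse and $M=\|x^\dagger\|_1$. There is $\alpha_0>0$ such that, for all $\alpha\le\alpha_0$ and $N\ge1$, there are data with*
$$\|y^\delta-y\|_2\le10M\alpha\sqrt{|E|\,N\,s(\beta)}$$
*for which $\mathcal J$ has at least $2^N$ global minimizers. For $\alpha$ outside a countable set these minimizers are isolated, and all data in a neighbourhood of $y^\delta$ give at least $2^N$ local minimizers.*

**Proof.** By (4.3) there is a block with $|B|\le|E|s(\beta)$ and $\mu_B\le2\beta$. Take $(z,u,v)$ from Lemma 4.1(a), scaled down so that (4.4) holds and $\|z\|_2\le\alpha M$. Apply Proposition 4.2 with $x^\circ=x^\dagger$ and $f'=0$. It gives $\binom{2N}N\ge2^N$ global minimizers for $y^\delta=Af$, and
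$$\|y^\delta-y\|_2\le\|f-x^\dagger\|_2\le\sqrt{2N}\cdot7\alpha M\sqrt{|B|}.$$

A non-zero stationary point with finite support $P$ and signs $\varsigma\in\{\pm1\}^P$ solves a linear system with matrix $(A^*A)_{P\times P}+2\alpha(\varsigma\varsigma^{\mathsf T}-\eta I)$. The determinant is a polynomial in $\alpha$ that does not vanish at $0$. Exclude the countably many roots of all these polynomials. Each sign pattern then carries at most one stationary point. All global minimizers are supported in $\Omega$, so there are finitely many.

Surround them by disjoint closed $\ell_2$-balls, and consider one ball, with centre $\bar x$. Let $y_n\to y^\delta$, and let $x_n$ minimize the functional with data $y_n$ over this ball. Then $\mathcal J(x_n)\to\min\mathcal J$. By Lemma 2.4, $x_n$ is bounded in $\ell_1$, $x_n\rightharpoonup\bar x$, and each of the two terms of $\mathcal J(x_n)$ converges to its value at $\bar x$. Hence $Ax_n\to A\bar x$ strongly, and $x_n\to\bar x$ by Remark 2.3(c). For large $n$ the point $x_n$ is interior to the ball, and so it is a local minimizer. ∎

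Let $\rho(\alpha)$ be the distance from $y$ to the set of data for which $\mathcal J$ has more than one global minimizer. Define $\rho_{\rm st}(\alpha)$ in the same way with stationary points.

**Theorem 4.4 (Radius of uniqueness).** *Let $x^\dagger\ne0$ be sparse. For all sufficiently small $\alpha$,*
$$\frac{\|A^*y\|_\infty}{14}\min\{1,\alpha\sqrt{s(\beta)}\}\le\rho_{\rm st}(\alpha)\le\rho(\alpha)\le10\sqrt{|E|}\,\|x^\dagger\|_1\min\{1,\alpha\sqrt{s(\beta)}\}.$$

**Proof.** Take $I=\operatorname{supp}x^\dagger$ in Theorem 3.2. For small $\alpha$ we have $2+96D_I^2<s(\beta)/2$, and then (3.3) holds whenever $\delta\le b\alpha\sqrt{s(\beta)}/14$. This gives the lower bound.

Multiplying the data by $c>0$ multiplies the set of minimizers by $c$. Data with several minimizers therefore accumulate at $0$, and $\rho(\alpha)\le\|y\|_2\le\|x^\dagger\|_1$. Together with Theorem 4.3 for $N=1$, this gives the upper bound. ∎

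Since $s(\beta)\to\infty$, the a priori rule $\alpha\asymp\delta$ of [8] always gives a unique stationary point for sparse $x^\dagger\neq0$ and small $\delta$. Other rules with $\delta^2/\alpha\to0$ need not do so.

### 4.3 Summable solutions

Condition (U) is equivalent to
$$\liminf_{\beta\to0}\beta\,s(\beta)>0.\tag{4.9}$$
Indeed, (U) gives $s(\beta)\ge1/(2C\beta)$. If (U) fails, there are sparse $h_n\neq0$ such that $\beta_n=\|Ah_n\|_2^2/(2\|h_n\|_2^2)$ satisfies $\beta_n\|h_n\|_0\to0$. Then $\beta_n\to0$ and $\beta_ns(\beta_n)\to0$.

**Theorem 4.5 (Dichotomy).** *The following are equivalent.*

*(a) The inequality (U) holds.*

*(b) For every $0\ne x^\dagger\in\ell_1$ there is $\varepsilon>0$ such that $\mathcal J$ has exactly one stationary point whenever $\alpha\le\varepsilon$ and $\delta^2\le\varepsilon\alpha$.*

*(c) For some sparse $x^\dagger\ne0$ there is $\varepsilon>0$ such that $\mathcal J$ has exactly one global minimizer whenever $\alpha\le\varepsilon$ and $\delta^2\le\varepsilon\alpha$.*

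*(d) For every $0\ne x^\dagger\in\ell_1$ and exact data, $\mathcal J$ has exactly one global minimizer for all sufficiently small $\alpha$.*

*If (U) fails, there are $x^\dagger\in\ell_1$ and $\alpha_n\to0$ such that, for exact data and $\alpha=\alpha_n$, two global minimizers lie at $\ell_2$-distance $c_0\sqrt{2\alpha_n}$.*

**Proof.** Assume (a), so that $s(\beta)\ge c/\alpha$ for some $c>0$. Choose $I$ with $192\sigma_I/b<c/2$. If $\varepsilon$ is small, the remaining terms on the left of (3.3) add up to less than $c/(2\alpha)$, and Theorem 3.2 gives (b). Clearly (b) implies (c) and (d).

Now suppose that (U) fails. Then (4.9) fails, and Theorem 4.4 gives $\liminf_{\alpha\to0}\rho(\alpha)^2/\alpha=0$ for every sparse $x^\dagger\ne0$. So (c) fails. It remains to prove the last assertion, which contradicts (d).

We construct sparse vectors $f_n$ with $1\le\|f_n\|_1\le2$, starting from the unit vector $f_0=\mathbf 1_{\{0\}}$. By (4.3), there are blocks for which $\mu_B|B|$ is arbitrarily small. At step $n$ choose such a block and put $\alpha_n=\mu_B/(2\eta)$. Take $(z,u,v)$ from Lemma 4.1(b), scaled so that $\|u\|_2^2+\|v\|_2^2=c_0^2\alpha_n$. Then
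$$\|u\|_1+\|v\|_1\le c_0\sqrt{\alpha_n|B|},\qquad\|z\|_1\le c_0\sqrt{\alpha_n|B|}.$$
If $\alpha_n|B|$ is small enough, (4.4) holds with $N=1$, and Proposition 4.2 applies with $x^\circ=f_{n-1}$. Call the resulting vector $f_n$ and the resulting finite set $\Omega_n$. We place the new blocks outside $\Omega_1\cup\dots\cup\Omega_{n-1}$. Since $\lambda\le12\alpha_n$,
$$\|f_n-f_{n-1}\|_1\le24\alpha_n|B|+2c_0\sqrt{\alpha_n|B|}.$$
We may therefore also require that $\alpha_n\le1/n$ and
$$\|f_n-f_{n-1}\|_1\le2^{-n}\min\{1,\alpha_1,\dots,\alpha_{n-1}\}.$$

Let $x^\dagger=\lim f_n$. For each $n\geq1$, the vector $f'=x^\dagger-f_n$ vanishes on $\Omega_n$ and satisfies $\|f'\|_\infty\le\alpha_n/2$. By Proposition 4.2, both $w+T_1u+T_2v$ and $w+T_1v+T_2u$ are global minimizers for the data $Ax^\dagger$ and $\alpha=\alpha_n$. Their distance is $\sqrt2\,\|u-v\|_2=c_0\sqrt{2\alpha_n}$. ∎

## 5 Critical support size via Fourier restriction

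A vector as in (1.3) has most of its Fourier energy near the zeros of $\hat a$. We estimate $s(\beta)$ with two classical tools, Knapp's example and the Stein–Tomas theorem. Restriction estimates were used to obtain uncertainty principles for sparse recovery on finite groups by Iosevich and Mayeli [6].

**Definition 5.1.** A zero $\theta_0$ of $\hat a$ is *transversal* if the real-linear map $D\hat a(\theta_0):\mathbb R^d\to\mathbb C$ is onto. It is *curved* if, for some $c\in\mathbb C$, the function $\phi=\operatorname{Re}(c\hat a)$ has $\nabla\phi(\theta_0)\ne0$ and its Hessian at $\theta_0$ is non-degenerate on $\nabla\phi(\theta_0)^\perp$.

If $a$ is symmetric, then $\hat a$ is real and no zero is transversal. A zero is then curved exactly when $\nabla\hat a\ne0$ there and $\{\hat a=0\}$ has non-zero Gaussian curvature there. For $d=1$, curved means simple.

**Lemma 5.2 (Knapp example).** *Let $v_1,\dots,v_d$ be an orthonormal basis and let $r_1,\dots,r_d\in[0,1]$. Suppose that*
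$$\Big|\hat a\Big(\theta_0+\sum_k\varepsilon^{r_k}\tau_kv_k\Big)\Big|\le C\varepsilon(1+|\tau|)^3\qquad(\tau\in\mathbb R^d,\ 0<\varepsilon\le1).\tag{5.1}$$
*Then $s(\beta)\lesssim\beta^{-(r_1+\dots+r_d)/2}$.*

**Proof.** Take $\varphi\in C_c^\infty(\mathbb R^d)$ equal to one on $[-d,d]^d$, and put
$$h_j=e^{i\theta_0\cdot j}\,\varphi(\varepsilon^{r_1}v_1\cdot j,\dots,\varepsilon^{r_d}v_d\cdot j).$$
Convolution with $a$ multiplies $e^{i\theta\cdot j}$ by $\hat a(\theta)$. Fourier inversion for $\varphi$ and (5.1) therefore give $\|Ah\|_\infty\lesssim\varepsilon$.

Let $V=\varepsilon^{-(r_1+\dots+r_d)}$. Comparing lattice point counts with volumes shows that $h$ and $Ah$ have $\lesssim V$ non-zero entries, and that $|h_j|=1$ at $\gtrsim V$ points. Hence $\|Ah\|_2\le C'\varepsilon\|h\|_2$. The real or the imaginary part of $h$ is non-zero and satisfies the same inequality. Take $C'\varepsilon=\sqrt{2\beta}$. ∎

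The Stein–Tomas theorem ([15] and [14, Chapter IX]) states the following. Let $d\ge2$, let $\Sigma$ be a compact subset of a smooth hypersurface in $\mathbb R^d$ with nowhere vanishing Gaussian curvature, and let $p=2(d+1)/(d+3)$. Then $\|\hat f\|_{L^2(\Sigma)}\le C\|f\|_{L^p(\mathbb R^d)}$ for all Schwartz functions $f$.

**Lemma 5.3 (Energy near a zero).** *A transversal or curved zero $\theta_0$ has a neighbourhood $W$ such that, for all sparse $h$ and all $\varepsilon>0$,*
$$\int_{W\cap\{|\hat a|<\varepsilon\}}|\hat h|^2\,d\theta\le C\|h\|_2^2\cdot\begin{cases}\varepsilon^2\|h\|_0&\text{if }\theta_0\text{ is transversal},\\ \varepsilon\|h\|_0^{2/(d+1)}&\text{if }\theta_0\text{ is curved}.\end{cases}$$

**Proof.** We always have $|\hat h|^2\le\|h\|_0\|h\|_2^2$. Near a transversal zero, the set $\{|\hat a|<\varepsilon\}$ has measure $O(\varepsilon^2)$. Near a simple zero in dimension one it has measure $O(\varepsilon)$. This settles these two cases.

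Let $d\ge2$, let $\theta_0$ be curved, and let $n$ be the unit vector along $\nabla\phi(\theta_0)$. By the implicit function theorem we can take
$$W=\{\theta+\tau n:\ \theta\in\Sigma,\ |\tau|\le\tau_0\},$$
where $\Sigma$ is a compact piece of $\{\phi=0\}$ with non-vanishing curvature, and $|\hat a(\theta+\tau n)|\gtrsim|\phi(\theta+\tau n)|\gtrsim|\tau|$. The integral is thus at most
$$C\varepsilon\sup_\tau\|\hat h(\cdot+\tau n)\|_{L^2(\Sigma)}^2.$$
Choose a Schwartz function $\chi$ with $\hat\chi=1$ on $\Sigma$, and put $f=\sum_jh_je^{-i\tau n\cdot j}\chi(\cdot-j)$. Then $\hat f=\hat h(\cdot+\tau n)$ on $\Sigma$. The rapid decay of $\chi$ and Hölder's inequality give
$$\|f\|_{L^p}\lesssim\|h\|_p\le\|h\|_0^{1/(d+1)}\|h\|_2.$$
The Stein–Tomas theorem completes the proof. ∎

**Theorem 5.4 (Geometric criterion).**

*(a) For $d=1$, (U) fails. For $d=2$, it holds if and only if every zero of $\hat a$ is transversal. For $d=3$, it holds if and only if every zero is transversal or curved.*

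*(b) In any dimension, if $a$ is symmetric and every zero is curved, then $s(\beta)\asymp\beta^{-(d+1)/4}$.*

*(c) In any dimension, if $a=a_1\otimes\dots\otimes a_d$ and all zeros of the factors $\hat a_k$ are simple, then $s(\beta)\asymp\beta^{-1/2}$.*

**Proof.** *Lower bounds in (a) and (b).* Suppose that every zero is transversal or curved. Let $h$ attain the minimum in (1.3), and put $\varepsilon=2\sqrt\beta$. By Plancherel's theorem, at least half of the energy of $\hat h$ lies in $\{|\hat a|<\varepsilon\}$. For small $\beta$, a fixed finite family of neighbourhoods from Lemma 5.3 covers this set. Hence
$$1\lesssim\beta\,s(\beta)+\beta^{1/2}s(\beta)^{2/(d+1)}.$$
The first term can be omitted if all zeros are curved, and the second if all are transversal. This proves the lower bound in (b) and, through (4.9), sufficiency in (a).

*Upper bounds in (a) and (b).* Let $\theta_0$ be a non-transversal zero, and choose $v_2,\dots,v_d$ in the kernel of $D\hat a(\theta_0)$. Taylor's formula gives (5.1) with $r=(1,\frac12,\dots,\frac12)$, so $s(\beta)\lesssim\beta^{-(d+1)/4}$. This completes (b) and contradicts (4.9) for $d\le2$.

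Let $d=3$, and suppose that $\theta_0$ is neither transversal nor curved. If $D\hat a(\theta_0)=0$, then (5.1) holds with $r=(\frac12,\frac12,\frac12)$.

Otherwise, multiply $\hat a$ by a unimodular constant so that $D\hat a(\theta_0)$ is real. Let $\Pi$ be its two-dimensional kernel, and let $Q_1+iQ_2$ be the Hessian of $\hat a$ at $\theta_0$ restricted to $\Pi$. Since $\theta_0$ is not curved, $\det(Q_1+tQ_2)=0$ for all real $t$. Both forms therefore have rank at most one, say $Q_k=\pm l_k^2$ with linear forms $l_k$. The equation $\det(Q_1+Q_2)=0$ shows that $l_1,l_2$ are linearly dependent.

Choose an orthonormal basis $v_2,v_3$ of $\Pi$ with $l_1(v_3)=l_2(v_3)=0$. The Taylor expansion of $\hat a$ at $\theta_0$ in the basis $v_1,v_2,v_3$ then has no terms $\tau_2$, $\tau_3$, $\tau_2\tau_3$ or $\tau_3^2$. Hence (5.1) holds with $r=(1,\frac12,\frac13)$. In both cases $r_1+r_2+r_3<2$, so (4.9) fails.

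*Proof of (c).* Some factor has a zero, say $\hat a_1$. Then (5.1) holds in the coordinate basis with $r=(1,0,\dots,0)$, which gives the upper bound.

For the lower bound, write $\hat a_k$ as a Laurent polynomial in $e^{-i\theta}$ and expand $1/\hat a_k$ in partial fractions. Poles off the unit circle give exponentially decaying coefficient sequences. Poles on the circle are simple and give one-sided geometric sequences of constant modulus. Thus $a_k$ has a bounded convolution inverse, and the tensor product $\Gamma$ of these inverses is a bounded convolution inverse of $a$. For sparse $h$ we have $h=\Gamma*Ah$ and $\|Ah\|_0\le\|a\|_0\|h\|_0$, so
$$\|h\|_2\le\|h\|_0^{1/2}\|\Gamma\|_\infty\|Ah\|_1\lesssim\|h\|_0\|Ah\|_2.$$
Hence $s(\beta)\gtrsim\beta^{-1/2}$. ∎

## 6 Examples

### 6.1 Banded Gaussian blur

The deblurring experiment in [8] uses the tensor square of a truncated Gaussian with band 3 and width $\sigma$. On the infinite lattice, each factor has a transfer function proportional to
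$$1+2e^{-1/(2\sigma^2)}\cos\theta+2e^{-2/\sigma^2}\cos2\theta.$$
For the width $\sigma=0.7$ used there, this function is positive, and $\mathcal J$ is strictly convex for small $\alpha$. For $\sigma=2$ it is positive at $0$ and $\pi$ and negative at $\pm\pi/2$. It then has exactly four zeros, all simple, and Theorem 5.4(c) applies.

### 6.2 Nearest-neighbour blurs

Let
$$\hat a(\theta)=\frac49+\frac5{9d}\sum_{k=1}^d\cos\theta_k,\qquad d=2,3.\tag{6.1}$$
At a zero, $\sum_k\cos\theta_k=-4d/5$, which forces every $\cos\theta_k$ to be negative. The Hessian is therefore positive definite there. The gradient could vanish only at $(\pi,\dots,\pi)$, which is not a zero. All zeros are thus curved.

Theorems 4.4 and 5.4 give the following table. The fourth column is the order of $\alpha$ at which worst-case noise of level $\delta$ starts to destroy uniqueness for a sparse $x^\dagger$.

| Blur | $s(\beta)$ | $\rho(\alpha)$ | Critical $\alpha$ | (U) |
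|---|---|---|---|---|
| Banded Gaussian, $\sigma=2$ | $\beta^{-1/2}$ | $\alpha^{3/4}$ | $\delta^{4/3}$ | fails |
| (6.1), $d=2$ | $\beta^{-3/4}$ | $\alpha^{5/8}$ | $\delta^{8/5}$ | fails |
| (6.1), $d=3$ | $\beta^{-1}$ | $\alpha^{1/2}$ | $\delta^{2}$ | holds |

For instance, the rule $\alpha=\delta^{9/5}$ satisfies $\delta^2/\alpha\to0$. For (6.1) with $d=3$ it eventually gives a single stationary point. With $d=2$, Theorem 4.3 gives data at noise level $\delta$ with $\exp(c\,\delta^{-1/4})$ global minimizers.

The dimension alone does not decide the matter. The uniform seven-point average in $d=3$ has $\hat a=\frac17(1+2\sum_k\cos\theta_k)$. Its Hessian at the zero $(\frac\pi2,\frac\pi2,\frac{2\pi}3)$ has rank one, so (U) fails. In $d=2$, the asymmetric blur $\hat a=\frac13(1+e^{-i\theta_1}+e^{-i\theta_2})$ has only the zeros $\pm(\frac{2\pi}3,-\frac{2\pi}3)$. Both are transversal, so (U) holds.

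## 7 Conclusion

For ill-posed deblurring, the non-convexity of $\ell_1^2-\eta\ell_2^2$ regularization produces several solutions once the data can activate about $s(\beta)$ coefficients. This gives the exact order of the radius of uniqueness for sparse solutions, and a necessary and sufficient condition for summable ones. The condition is the same for all $0<\eta\le1$. Inside the uniqueness region the HV algorithm computes the global minimizer.

The results concern worst-case noise and non-negative, finitely supported kernels on the infinite lattice. Theorems 4.3–4.5 hold in every dimension, but the description of (U) by the zeros of $\hat a$ is complete only for $d\le3$.
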